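# Learned Bloom Filters Without a Model-Size Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter uses a trained model to store a set in less space than the classical bound allows. For the partitioned learned Bloom filter, the saving is $n$ times the KL divergence between keys and queries, minus the size of the model. We show that the size of the model is the wrong charge, and we determine the right one. For independent keys and a known query distribution, every learning algorithm yields a filter that pays only the area under its learning curve, however large its models are. Conversely, every filter, of any design, yields a learning algorithm. When no false positive rate has to be capped at one, the two bounds agree to within an additive $O(\log n)$, for all key distributions simultaneously. Approximate membership is then equivalent to universal lossless compression. For Bayesian learners we come within any constant number of bits per key of the optimum using $O(n)$ calls to the learner. We also obtain linear savings where no model trained on held-out data saves anything, and a sharp threshold at which learning starts to help.

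## 1 Introduction

A Bloom filter answers membership queries for a set of $n$ keys, with no false negatives and a false positive rate $F$ [Bloom (1970)]. For arbitrary sets this takes about $n\ln(1/F)$ nats of space [Carter et al. (1978)]. (We use natural logarithms, so a bit is $\ln 2$ nats.)

Learned Bloom filters beat this bound by training a model to tell keys from typical queries [Kraska et al. (2018), Mitzenmacher (2018), Dai and Shrivastava (2020)]. The partitioned learned Bloom filter (PLBF) of [Vaidya et al. (2020)] gives each score region its own backup filter and optimizes their rates. Suppose that keys follow $P$, queries follow $Q$, and no rate is capped at one. With an ideal model and optimal backups, the space of a PLBF is

$$n\Big(\ln\frac1F-D(P\|Q)\Big)+\text{size of the model}.\tag{1}$$

The last term decides whether learning is worthwhile, and it has three drawbacks.

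**It measures a representation.** The same predictor can be stored in many ways, and the size of one of them says little about what is necessary.

**It charges twice.** The model is trained on the keys. Part of its description is therefore information about the keys, which the backup filters pay for again.

**It has no matching lower bound.** Nothing in (1) says that a filter must consist of a model followed by backups.

Later work leaves these drawbacks in place. [Sato and Matsui (2025)] balance the model against the backups, still adding their sizes. [Bercea et al. (2022)] prove lower bounds for arbitrary filters, but they provide $P$ for free and leave an additive gap of order $n$. [Guo and Li (2026)] give sharp bounds for uniformly random key sets, where there is nothing to learn.

Lossless compression avoids the model-size term altogether. The encoder codes each item with a model trained on the earlier items, and the decoder repeats the training [Dawid (1984), Rissanen (1984)]. The cost of learning is then the area under the learning curve. For neural networks this can be far smaller than the cost of the weights [Blier and Ollivier (2018)]. The method appears closed to filters, because a filter never recovers its keys and so has nothing to train on.

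We show that filters attain exactly the same savings. The optimal space is

$$n\Big(\ln\frac1F-D(P\|Q)\Big)+\text{area under the learning curve}\ \pm\ O(\log n),\tag{2}$$

in the following sense. Every learner gives a filter of at most this size, and every filter is at least this large for some learner (Theorem 1). We then give efficient versions for Bayesian learners (Theorem 2) and, with more keys, for arbitrary learners (Theorem 3). Section 4 evaluates the optimum in several settings.

## 2 Background

### 2.1 Standard Bloom Filters and Related Variants

Let $U$ be a finite universe, $Q$ a query distribution with full support, and $0<F\le 1/2$. The keys form a list $S=(x_1,\dots,x_n)$, with repeats allowed.

A *filter* consists of a builder and a query algorithm. They share free random bits $\omega$, which is the usual assumption of fully random hash functions. Both may depend on $n$, $F$ and $Q$. Everything that depends on the keys, including any trained model, must be stored in a prefix-free string $M$ of $|M|$ nats. Let $A\subseteq U$ be the set that the query algorithm accepts. For every $S$ we require

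$$S\subseteq A\qquad\text{and}\qquad \mathbb E_\omega\, Q(A\setminus S)\le F.$$

There is no other restriction on the design. We count the stored string, and not the scratch memory used during a query. Write $\mathrm{Size}(P)=\mathbb E|M|$ when the keys are drawn independently from $P$.

Our bounds have two error terms,

$$\Delta=1+\ln\big(n\ln(e/F)\big),\qquad \sigma=\frac{n^2\max_u Q(u)}{F}.$$

The term $\sigma$ accounts for queries that hit keys. It appears only in lower bounds, and it is $O(1)$ when queries are spread over a large universe.

### 2.2 Learned Bloom Filters

Call $f:U\to[0,1]$ *admissible* if $Q(f):=\sum_uQ(u)f(u)\le F$. The rates of a PLBF form an admissible step function, and its optimal backups take $\sum_i\ln(1/f(x_i))$ nats. With a free model and arbitrarily many regions, the cost per key is

$$R(P)=\min_{f\text{ admissible}}\ \mathbb E_P\ln(1/f).$$

Following the relaxed problem of [Vaidya et al. (2020)], call $P$ *relaxed* if $P(u)/Q(u)\le 1/F$ for all $u$. For such $P$ the minimizer is $f=FP/Q$, and

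$$R(P)=\ln(1/F)-D(P\|Q).$$

At this optimum the false positives are distributed proportionally to $fQ=FP$. In other words, they look exactly like keys. This property of the PLBF is the reason that our upper and lower bounds meet.

### 2.3 Learners and Lossless Codes

A *learner* predicts a distribution $q_t(\cdot\mid x_1,\dots,x_{t-1})$ for the next key. It may train models of any size and may use $Q$ freely. The product of its predictions is a distribution $q$ on lists, and hence a lossless code. The *area under its learning curve* is

$$\rho_q(P)=\sum_{t=1}^n\mathbb E\,D(P\|q_t)=D(P^n\|q).$$

A randomized learner can be averaged over its coins, which does not increase this area.

We build on several known ideas.

- Coding a set with the help of its filter is the argument of [Carter et al. (1978)].
- Lossy codes correspond to priors on reproductions [Kontoyiannis and Zhang (2002)].
- Replacing a predictor by a Bayes mixture underlies the redundancy–capacity theorem [Davisson and Leon-Garcia (1980)]; see also [Ryabko (2017)].
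- A sampled model can be sent for the KL divergence from posterior to prior [Hinton and van Camp (1993), Harsha et al. (2010), Havasi et al. (2019)].

## 3 Mixture Learned Bloom Filter (MLBF)

### 3.1 Design

The MLBF stores one integer, which selects both a model and its backup filters.

Fix a prior $\pi$ on admissible functions. The shared randomness lists independent candidates $(f_j,r_j)$ for $j=1,2,\dots$. Here $f_j\sim\pi$, and $r_j$ assigns an independent uniform value in $[0,1]$ to each element. Candidate $j$ accepts the set

$$A_j=\{u:r_j(u)\le f_j(u)\}.$$

The builder stores the first $j$ with $S\subseteq A_j$. Define

$$\ell_\pi(S)=-\ln\ \mathbb E_{f\sim\pi}\prod_{i=1}^n f(x_i).$$

**Lemma 1.** *If $\ell_\pi$ is always finite, the MLBF is a filter, and for every $S$,*

$$\mathbb E_\omega|M|\le \ell_\pi(S)+2\ln(1+\ell_\pi(S))+O(1).$$

*Proof.* Each candidate succeeds with probability at least $e^{-\ell_\pi(S)}$, so $\mathbb E\ln j\le\ln\mathbb Ej\le\ell_\pi(S)$. The Elias delta code for $j$ takes $\ln j+2\ln(1+\ln j)+O(1)$ nats, and concavity gives the size bound.

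Success depends on $r_j$ only at the keys. Given the chosen $f_j$, a non-key $u$ is therefore accepted with probability $f_j(u)$. The false positive rate is at most $\mathbb E\,Q(f_j)\le F$. ∎

If $\pi$ gives each stored model weight $e^{-\text{size}}$, then $\ell_\pi$ is at most the PLBF objective plus the model size. Our gain comes from choosing $\pi$ better. The builder can use any model that fits the keys, so it need not pay to identify a particular one.

### 3.2 General Formulation

**Theorem 1.**

*(a) For every learner $q$ there is a filter such that, for every $P$,*

$$\mathrm{Size}(P)\le nR(P)+\rho_q(P)+O(\Delta).$$

*(b) For every filter there is a learner $q$ such that, for every relaxed $P$,*

$$\mathrm{Size}(P)\ge nR(P)+\rho_q(P)-\sigma.$$

The constant in (a) is absolute. The filter does not know $P$, and the learner need not be Bayesian or converge to $P$.

For relaxed $P$, the common term can be rewritten as

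$$nR(P)+\rho_q(P)=n\ln\frac1F-\mathbb E\ln\frac{q(S)}{Q^n(S)}.$$

So the space that a filter can save over the classical bound equals the space that a lossless code can save over the code designed for $Q$.

Vaidya et al. leave open whether KL divergence is a useful training loss. Theorem 1 identifies the exact figure of merit for a training procedure once storage is counted: its cumulative log loss on keys that it has not yet seen.

### 3.3 Solving the Problem

#### 3.3.1 From a Learner to a Filter

*Proof of Theorem 1(a).* Write $f^{\otimes n}(S)=\prod_if(x_i)$. Let $\mathcal M$ be the convex hull of the functions $f^{\otimes n}$ with $f$ admissible. It is compact and finite-dimensional. For $m\in\mathcal M$ and $P$ with $\rho_q(P)<\infty$, put

$$\Phi(m,P)=\mathbb E_{S\sim P^n}\Big[-\ln\frac{m(S)+F^n}{2}\Big]-nR(P)-\rho_q(P).$$

This is continuous and convex in $m$. We will find one $m$ with $\Phi(m,P)\le\ln2$ for all such $P$.

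Take finitely many distributions $P_1,\dots,P_k$ and probability weights $\nu_1,\dots,\nu_k$. Let $f_i$ attain $R(P_i)$, and set

$$m=\sum_i\nu_if_i^{\otimes n},\qquad \mu=\sum_i\nu_iP_i^n.$$

When $\mu(S)>0$, let $\nu_i(S)=\nu_iP_i^n(S)/\mu(S)$ be the posterior. Summing over the $i$ with $\nu_i(S)>0$,

$$m(S)\ge\sum_i\nu_i(S)\,\frac{\mu(S)f_i^{\otimes n}(S)}{P_i^n(S)}.$$

Apply Jensen's inequality to $-\ln$ and average over $S\sim\mu$. This gives

$$\mathbb E_\mu[-\ln m(S)]\le\sum_i\nu_i\big(D(P_i^n\|\mu)+nR(P_i)\big).$$

Moreover,

$$\sum_i\nu_iD(P_i^n\|\mu)=\sum_i\nu_i\rho_q(P_i)-D(\mu\|q)\le\sum_i\nu_i\rho_q(P_i).$$

Hence $\sum_i\nu_i\Phi(m,P_i)\le\ln2$.

The weights were arbitrary. By the minimax theorem [Sion (1958)], some $m\in\mathcal M$ has $\Phi(m,P_i)\le\ln2$ for all $i\le k$. The closed sets $\{m:\Phi(m,P)\le\ln2\}$ thus have the finite intersection property, and by compactness they have a common point $m$.

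The function $(m+F^n)/2$ equals $\mathbb E_{f\sim\pi}f^{\otimes n}$ for a prior $\pi$ that puts weight at least $1/2$ on the constant function $F$. For this prior,

$$\mathbb E_{P^n}\ell_\pi(S)\le nR(P)+\rho_q(P)+\ln2$$

for every $P$. Also $\ell_\pi(S)\le n\ln(1/F)+\ln2$ for every $S$. Lemma 1 completes the proof. ∎

#### 3.3.2 From a Filter to a Learner

*Proof of Theorem 1(b).* Let $A(M,\omega)$ be the set accepted in state $M$. For each nonempty $B\subseteq U$, define

$$\pi(B)=\mathbb E_\omega\sum_{M:\,A(M,\omega)=B}e^{-|M|}.$$

By Kraft's inequality these weights sum to at most one. Give any remaining weight to $B=U$. For lists of any length $k$, define

$$q(z_1,\dots,z_k)=\sum_B\pi(B)\prod_{i=1}^kQ(z_i\mid B).$$

This is the Bayesian learner whose hypotheses say that keys look like the false positives of some state.

Fix $S$, and let $S'$ be any sublist, of length $k$. The state built for $S$ accepts all of $S'$. Using Jensen's inequality twice,

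$$\frac{q(S')}{Q^k(S')}\ge\mathbb E_\omega\big[e^{-|M|}Q(A)^{-k}\big]\ge\exp\big(-\mathbb E_\omega|M|-k\ln\mathbb E_\omega Q(A)\big).$$

We have $\mathbb E_\omega Q(A)\le F+Q(S)\le F(1+\sigma/n)$. Therefore

$$\mathbb E_\omega|M|\ \ge\ k\ln\frac1F-\ln\frac{q(S')}{Q^k(S')}-\sigma.\tag{3}$$

Take $S'=S$ and average over $S\sim P^n$. ∎

#### 3.3.3 The Relaxed Problem and the General Problem

Part (a) holds for every $P$. We now extend part (b) to the case where some rates are capped at one.

Assume $Q(\operatorname{supp}P)\ge F$, since otherwise $R(P)=0$. Choose $\tau\ge F$ so that $f_P=\min(1,\tau P/Q)$ satisfies $Q(f_P)=F$. Let $P^\circ=f_PQ/F$ be the distribution of false positives, and let $\kappa=F/\tau$. Then $P^\circ$ is relaxed, and

$$P=\kappa P^\circ+(1-\kappa)P'$$

for a distribution $P'$ supported on $\{f_P=1\}$.

**Proposition 1.** *The learner of Theorem 1(b) satisfies*

$$\mathrm{Size}(P)\ge nR(P)+\mathbb E_{k\sim\mathrm{Bin}(n,\kappa)}\,D\big((P^\circ)^k\,\|\,q\big)-\sigma.$$

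*Proof.* Every admissible $f$ has $\mathbb E_P\ln(1/f)\ge\kappa\,\mathbb E_{P^\circ}\ln(1/f)\ge\kappa R(P^\circ)$, with equality for $f_P$. So $R(P)=\kappa R(P^\circ)$. Generate each key from the mixture above, let $S'$ consist of the keys drawn from $P^\circ$, and average (3). ∎

In general, then, the cost of the model lies between the cost of learning $P^\circ$ and the cost of learning $P$. These coincide for relaxed $P$. Otherwise they can differ, because the learner may spend effort on structure inside the region where every query is accepted.

### 3.4 Efficient Constructions

The proof of Theorem 1(a) does not construct its prior, and the search for $j$ takes exponential time. The following two constructions avoid both problems by storing a compressed *synthetic training set*. The query algorithm trains on that set in place of the keys.

**Theorem 2.** *Fix $F$, $1<K\le1/F$ and $\gamma>0$. Let $P$ be drawn from any prior on distributions with $1/K\le P/Q\le K$, and let $\mu$ be the resulting law of $S$. Assume oracles that sample from $Q$ and evaluate the ratio of the posterior predictive to $Q$. For all sufficiently large $n$, there is a filter of expected size at most*

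$$n\ln\frac1F-D(\mu\|Q^n)+\gamma n.$$

*Building it and answering a query each take $O(n)$ oracle calls in expectation.*

By Corollary 1 below, this size is within $\gamma n+\sigma$ of the optimum over all filters. The hidden constants depend only on $F$, $K$ and $\gamma$. The number of parameters of the model plays no role.

The builder draws synthetic keys $y$ from the posterior predictive given $S$, and codes them against the prior predictive. By exchangeability, the cost of $y$ equals the information that $y$ carries about $S$. The backup filters recover almost all of that cost. Appendix B gives the proof.

**Theorem 3.** *Fix $F$, $K$, $L$ and $\gamma>0$. Let $\mathcal A$ be any algorithm that maps $m\ge2$ keys to an admissible function $f\ge e^{-L}$. Let $b(P)$ be the expectation of $\mathbb E_P\ln(1/f)$ when these keys are drawn from $P$. There is a constant $C$, depending only on the fixed parameters, such that for $n\ge Cm^4\ln m$ one filter satisfies*

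$$\mathrm{Size}(P)\le n\big(b(P)+\gamma\big)\qquad\text{for every }P\le KQ.$$

*It spends $O(m\ln m)$ nats on the model, whatever the size of the output of $\mathcal A$. It uses polynomially many runs of $\mathcal A$, evaluations of its outputs, and samples from $Q$.*

Appendix C gives the proof.

## 4 Evaluation

We evaluate the optimum analytically.

### 4.1 Overall Performance

**Corollary 1.** *Let $\mathcal P$ be any set of relaxed distributions. The following hold up to an additive error between $-\sigma$ and $O(\Delta)$.*

*(i) If $P$ is drawn from a prior on $\mathcal P$ and $\mu$ is the law of $S$, the optimal expected size is*

$$n\ln\frac1F-D(\mu\|Q^n)\ =\ n\,\mathbb E R(P)+I(P;S).$$

*(ii) The smallest achievable value of $\sup_{P\in\mathcal P}\big(\mathrm{Size}(P)-nR(P)\big)$ is the minimax redundancy $\inf_q\sup_{P\in\mathcal P}D(P^n\|q)$.*

*Proof.* Both parts follow from Theorem 1. For (i), use $\mathbb E\rho_q(P)=I(P;S)+D(\mu\|q)$, which is minimized at $q=\mu$. ∎

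Thus the model costs exactly the mutual information between it and the keys. Known evaluations of minimax redundancy, both parametric [Clarke and Barron (1994)] and nonparametric [Yang and Barron (1999)], now give upper and lower bounds for filters. Appendix D.1 shows that (i) remains attainable when the query algorithm does not know $Q$, provided that the prior on score functions does not depend on $Q$.

### 4.2 Performance with More Parameters than Keys

Let an element consist of a bucket $j\in[d]$, a sign $b\in\{\pm1\}$, and an identifier from a range large enough that $\sigma\le1$. Let $Q$ be uniform. For a uniformly random $\theta\in\{\pm1\}^d$ and $0<\lambda\le1$, let

$$P_\theta/Q=1+\lambda\theta_jb.$$

Take $n=\alpha d$ keys, with $\alpha$ fixed.

Call a design *held-out* if it works as follows. It stores a description $W$ that is independent of the keys given $\theta$. It then pays $\sum_i\ln(1/f_W(x_i))$ for backups, where $\mathbb E\,Q(f_W)\le F$. This covers training on unlimited separate data, followed by any method of model compression.

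**Proposition 2.** *If $\alpha\lambda^2\le1$, no held-out design has expected size below $n\ln(1/F)$. For every $\alpha>0$, the optimal filter saves $\Omega(n)$. When $\alpha=\lambda=1$, it saves $1/e+o(1)$ bits per key.*

*Proof.* Include the shared randomness in $W$. Storing the description costs at least $I(W;\theta)$ on average. A key $X$ has marginal law $Q$, so the Donsker–Varadhan inequality gives

$$\mathbb E\ln(1/f_W(X))\ge\ln(1/F)-I(W;X).$$

A binary symmetric channel with correlation $\lambda$ contracts mutual information by a factor $\lambda^2$ [Ahlswede and Gács (1976)]. Since the $\theta_j$ are independent,

$$I(W;X)\le\frac{\lambda^2}{d}\sum_jI(W;\theta_j)\le\frac{\lambda^2}{d}\,I(W;\theta).$$

The total size is therefore at least $n\ln(1/F)+(1-\alpha\lambda^2)I(W;\theta)$.

For the optimal filter, apply Corollary 1(i). Let $D_k$ be the divergence from uniform of the signs of $k$ keys in one bucket. Conditioning on the buckets of the keys gives $D(\mu\|Q^n)=d\,\mathbb ED_k$, where $k\sim\mathrm{Bin}(n,1/d)$. Two signs in a bucket have correlation $\lambda^2$, so Pinsker's inequality gives $D_k\ge\lambda^4/2$ for $k\ge2$. Hence the saving is $\Omega(n)$.

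When $\lambda=1$, we have $D_k=(k-1)^+\ln2$. When also $\alpha=1$, we have $\mathbb E(k-1)^+\to1/e$. ∎

Fitting the model to the stored keys is therefore necessary for optimality.

### 4.3 A Sharp Threshold for Learning

Consider a filter for the edges of a graph with two hidden communities. There are $V$ vertices with independent uniform labels $\theta_v\in\{\pm1\}$. Queries are uniform ordered pairs. The $n=cV/2$ keys are drawn from

$$P_\theta(u,v)\propto1+\lambda\theta_u\theta_v,$$

so the average degree is $c$. Fix $c$, $F$ and $0<\lambda<1$, and let $V\to\infty$.

**Proposition 3.** *If $c\lambda^2<1$, every filter has expected size at least $n\ln(1/F)-O(1)$. If $c\lambda^2>1$, some filter has expected size $n\ln(1/F)-\Omega(n)$.*

With a free model, (1) promises a linear saving for every $c$. Once the model is counted, learning helps only above the Kesten–Stigum threshold. Below it, no design saves more than a constant number of bits in total. Appendix E gives the proof.

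## 5 Conclusion

For independent keys in the relaxed regime, filters and lossless codes achieve the same savings, and the cost of a model is the area under a learning curve.

The result has limits. With capped rates, our upper and lower bounds need not meet. For general learners, the query algorithm must know $Q$. Our efficient filters retrain at query time, so they are not yet practical. It remains open whether a polynomial-time reduction can match an arbitrary learner at the same number of keys.

## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- I. Bercea, J. Houen and R. Pagh. Daisy Bloom filters. arXiv:2205.14894, 2022.
- L. Blier and Y. Ollivier. The description length of deep learning models. *NeurIPS*, 2018.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *CACM*, 1970.
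- L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman. Exact and approximate membership testers. *STOC*, 1978.
- B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 1994.
- Z. Dai and A. Shrivastava. Adaptive learned Bloom filter (Ada-BF). *NeurIPS*, 2020.
- L. Davisson and A. Leon-Garcia. A source matching approach to finding minimax codes. *IEEE Trans. Inf. Theory*, 1980.
- A. P. Dawid. Statistical theory: the prequential approach. *JRSS A*, 1984.
- M. Finzi et al. From entropy to epiplexity. arXiv preprint, 2026.
- E. Fong, C. Holmes and S. Walker. Martingale posterior distributions. *JRSS B*, 2023.
- A. Guo and J. Li. Hallucination is a consequence of space-optimality. arXiv:2602.00906, 2026.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
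- M. Havasi, R. Peharz and J. M. Hernández-Lobato. Minimal random code learning. *ICLR*, 2019.
- G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- I. Kontoyiannis and J. Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory*, 2002.
- T. Kraska, A. Beutel, E. Chi, J. Dean and N. Polyzotis. The case for learned index structures. *SIGMOD*, 2018.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- M. Mitzenmacher. A model for learned Bloom filters, and optimizing by sandwiching. *NeurIPS*, 2018.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *PTRF*, 2015.
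- E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
- D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017.
- A. Sato and Y. Matsui. Cascaded learned Bloom filter. arXiv:2502.03696, 2025.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- K. Vaidya, E. Knorr, T. Kraska and M. Mitzenmacher. Partitioned learned Bloom filters. arXiv:2006.03176, 2020.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Backup Filters for Given Rates

**Lemma 2.** *Fix $L$ and $\gamma>0$. Given an admissible $f\ge e^{-L}$, a backup filter can be built in expected time $O(n)$ with expected size at most $\sum_i\ln(1/f(x_i))+\gamma n+O(1)$. It accepts each non-key $u$ with probability $f(u)$.*

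*Proof.* Use fresh randomness to hash the universe into $\lceil n/k\rceil$ buckets. In each bucket apply Lemma 1 with the point mass at $f$, and concatenate the codes.

By concavity, the total overhead is at most $\lceil n/k\rceil\big(2\ln(1+kL)+O(1)\big)$. This is at most $\gamma n+O(1)$ for a large constant $k$.

A bucket with $s$ distinct keys takes expected time $O(1+se^{Ls})$. Since $s$ is binomial with mean at most $k$, this has bounded expectation. ∎

## B Proof of Theorem 2

Extend $\mu$ to lists of every length by drawing more keys from the same $P$. The resulting process is exchangeable. Write

$$w(u\mid z)=\frac{\mu(u\mid z)}{Q(u)}\in[1/K,K].$$

Rejection sampling draws from $\mu(\cdot\mid z)$ with $O(1)$ expected oracle calls.

The construction uses predictive resampling [Fong et al. (2023)]. Describing a model by coded synthetic samples also appears in the requential coding of [Finzi et al. (2026)]. The random choice of $N$ below follows the pinning argument of [Montanari (2008)].

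**Construction.** Let $J=\lceil3\ln K/\gamma\rceil$. Use shared randomness to choose $N$ uniformly from $\{0,n,\dots,(J-1)n\}$. The builder samples and encodes $y=(y_1,\dots,y_N)\sim\mu(\cdot\mid S)$ as described below. It then applies Lemma 2 to

$$f=F\,w(\cdot\mid y).$$

For every $y$ we have $F/K\le f\le1$ and $Q(f)=F$, so this is a filter.

**Encoding $y$.** Proceed in blocks of length at most $k$. Given the earlier blocks, let $p$ be the law of the next block conditioned also on $S$. Let $p_0$ be its law without that conditioning. The query algorithm can sample from $p_0$, and

$$K^{-2k}\le p/p_0\le K^{2k}.$$

Define the *level* of a block $z$ as $\lceil\ln(p(z)/p_0(z))\rceil$. There are $O(k)$ levels. Let $\beta_l$ be the probability of level $l$ under $p$.

The builder draws a block from $p$ and keeps only its level $l$. It then scans shared independent samples from $p_0$. It accepts a sample $z$ with probability $e^{-l}p(z)/p_0(z)$ if $z$ has level $l$, and rejects it otherwise. It stores the index of the first accepted sample.

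Given $l$, the accepted block has law $p$ conditioned on level $l$. Its overall law is therefore exactly $p$.

Each trial succeeds with probability $\beta_le^{-l}$. The expected logarithm of the index is thus at most

$$\sum_l\beta_l\big(l+\ln(1/\beta_l)\big)\le D(p\|p_0)+O(\ln k).$$

The Elias code adds another $O(\ln k)$. The expected number of trials is at most $\sum_le^l=O(K^{2k})$. For constant $k$, building therefore takes $O(n)$ expected oracle calls. A query regenerates only the accepted blocks, so it also takes $O(n)$.

**Size.** For a sequence $z_1,z_2,\ldots$ drawn from $\mu$, define

$$a_t=\mathbb E\ln w(z_{t+1}\mid z_1,\dots,z_t)=\mathbb E\,D\big(\mu(\cdot\mid z_1,\dots,z_t)\,\|\,Q\big).$$

Posterior predictives form a martingale and divergence is convex. Hence $0\le a_0\le a_1\le\dots\le\ln K$. By the chain rule, $\sum_{t<n}a_t=D(\mu\|Q^n)$.

Fix $N$. The concatenation of $S$ and $y$ has law $\mu$. By the chain rule and exchangeability, the expected block divergences sum to

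$$\mathbb E\ln\frac{\mu(y\mid S)}{\mu(y)}=\mathbb E\ln\frac{\mu(S\mid y)}{\mu(S)}=\sum_{t=N}^{N+n-1}a_t-D(\mu\|Q^n).$$

Also by exchangeability,

$$\mathbb E\sum_i\ln\frac1{f(x_i)}=n\ln\frac1F-na_N.$$

Adding the two costs gives at most

$$n\ln\frac1F-D(\mu\|Q^n)+n(a_{N+n}-a_N).$$

When we average over $N$, the last term telescopes to at most $n\ln K/J\le\gamma n/3$.

The block overheads total $(Jn/k+1)\,O(\ln k)$. This is at most $\gamma n/3$ for a large constant $k$ and large $n$. Lemma 2, applied with $\gamma/4$, adds at most $\gamma n/3$ for large $n$. ∎

## C Proof of Theorem 3

Training on points chosen from shared random samples is related to the protocol of [Kremer et al. (1999)]. Here the points are chosen by the method of conditional expectations.

If $\mathcal A$ is randomized, take its coins from the shared randomness and condition on them. For $0\le t\le m$, let $V_t(y_1,\dots,y_t)\in[0,L]$ be the expected value of $\mathbb E_P\ln(1/f)$ when $\mathcal A$ receives $y_1,\dots,y_t$ followed by $m-t$ fresh keys. The average of $V_0$ over the coins is $b(P)$. Put $\varepsilon=\gamma/(12m)$.

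**Construction.** The shared randomness provides $m$ lists, each containing $B=\lceil C_1m\ln m\rceil$ independent samples from $Q$.

Split the keys into $\lfloor n/(m+1)\rfloor$ groups of size $m+1$. For any prefix, each group gives an unbiased estimate of $V_t$: use $m-t$ of its keys to finish training and its last key as a test point. Average these estimates over the groups.

At step $t$, choose $y_t$ from list $t$ to minimize the estimated $V_t$. Store the $m$ indices, which takes $O(m\ln m)$ nats. Apply Lemma 2 to $f=\mathcal A(y_1,\dots,y_m)$.

**Accuracy of the estimates.** There are at most $mB^m$ possible prefixes, and the logarithm of this number is $O(m\ln m)$. Take $C$ large. By Hoeffding's inequality and a union bound, the following hold except with probability $\gamma/(12L)$:

- Every estimate is within $\varepsilon$ of its expectation.
- For all $B^m$ possible outputs, $\frac1n\sum_i\ln(1/f(x_i))$ is within $\varepsilon$ of the corresponding $V_m$.

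**Existence of good choices.** Given a prefix, $V_{t-1}$ is the mean of $V_t$ over $y_t\sim P$. By Markov's inequality, the event $V_t\le V_{t-1}+\varepsilon$ has $P$-probability at least $\varepsilon/(L+\varepsilon)$. Since $P\le KQ$, its $Q$-probability is $\Omega(1/m)$.

List $t$ is independent of the prefix chosen so far. For large $C_1$, every list therefore contains such a point, except with total probability $\gamma/(12L)$.

**Size.** Outside these failure events, each step increases $V_t$ by at most $3\varepsilon$. The ideal backup cost per key is then at most $V_0+(3m+1)\varepsilon\le V_0+\gamma/3$. The failure events add at most $\gamma/6$ per key in expectation. For large $C$, the indices and the overhead of Lemma 2 each add at most $\gamma/4$ per key. ∎

## D Additional Considerations

### D.1 A Query Algorithm That Does Not Know $Q$

Fix a prior on score functions $h:U\to[1,1/F]$. For each $Q$, let $P_h=hQ/Q(h)$, which is relaxed, and let $\mu_Q$ be the resulting law of the keys. A single query algorithm attains Corollary 1(i) for every $Q$, with $Q$ known only to the builder.

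Let the shared candidates be $(h_j,r_j)$, with $h_j$ drawn from the prior. Consider the grid

$$\{F(1+1/n)^{-i}:0\le i\le\lceil2n\ln(1/F)\rceil\}.$$

The builder takes the largest grid value $c_j$ with $c_jQ(h_j)\le F$, and sets $f_j=c_jh_j$. It stores the first successful $j$ together with $c_j$, which costs an extra $O(\Delta)$.

Each $f_j$ is admissible and satisfies $f_j\ge FP_{h_j}/\big((1+1/n)Q\big)$. Hence

$$\ell_\pi(S)\le n\ln\frac1F-\ln\frac{\mu_Q(S)}{Q^n(S)}+1,$$

and $\ell_\pi(S)\le2n\ln(1/F)+1$ always. Lemma 1 gives the claim.

### D.2 Dependent Keys

The equivalence with lossless compression fails for general dependent keys. Split $U$ into $n$ cells of equal $Q$-mass. Draw one key from $Q$ conditioned on each cell, and list the keys in random order. A lossless code saves $\ln(n^n/n!)=n-O(\ln n)$ nats over $Q^n$.

For the learner built from any filter in Section 3.3.2, the AM–GM inequality gives

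$$\mathbb E\,\frac{q(S)}{Q^n(S)}=\sum_B\pi(B)\prod_{\text{cells }T}n\,Q(T\mid B)\le1.$$

By (3) and Jensen's inequality, no filter saves more than $\sigma$.

## E Proof of Proposition 3

Write $\bar\theta=\frac1V\sum_v\theta_v$. Then

$$\frac{P_\theta(u,v)}{Q(u,v)}=\frac{1+\lambda\theta_u\theta_v}{1+\lambda\bar\theta^2}\le2,$$

so every $P_\theta$ is relaxed. Also $\sigma=O(1)$ and $\Delta=O(\ln n)$. By Corollary 1(i), it suffices to estimate $D(\mu\|Q^n)$.

**Below the threshold.** We use the second moment method, as in [Mossel et al. (2015)]. Let $\theta'$ be an independent copy of $\theta$, and let $s=\langle\theta,\theta'\rangle/V$. Then

$$\sum_{u,v}\frac{P_\theta P_{\theta'}}{Q}=\frac{1+\lambda\bar\theta^2+\lambda\bar\theta'^2+\lambda^2s^2}{(1+\lambda\bar\theta^2)(1+\lambda\bar\theta'^2)}\le1+\lambda^2s^2.$$

The variable $\sqrt V\,s$ is sub-Gaussian with variance proxy one. For $c\lambda^2<1$, it follows that

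$$D(\mu\|Q^n)\le\ln\sum_S\frac{\mu(S)^2}{Q^n(S)}\le\ln\mathbb E\,e^{c\lambda^2Vs^2/2}\le-\tfrac12\ln(1-c\lambda^2).$$

**Above the threshold.** We use the following theorem [Massoulié (2014), Mossel et al. (2018)]. Suppose that edges appear independently with probabilities $c'(1+\lambda\theta_u\theta_v)/V$, where $c'\lambda^2>1$. Then there are a constant $s_0>0$ and an estimator $\hat\theta\in\{\pm1\}^V$ such that $|\langle\hat\theta,\theta\rangle|\ge s_0V$ with probability $1-o(1)$.

Choose $c'<c''<c$ with $c'\lambda^2>1$. Form a simple graph from the first $\mathrm{Poisson}(c'V/2)$ keys. This number is below $c''V/2$ with probability $1-o(1)$; otherwise let $\hat\theta$ be arbitrary.

With the Poisson count left untruncated, the edges are independent given $\theta$. Their probabilities differ from those in the cited theorem by a relative error $O(\bar\theta^2+1/V)$. Since $\bar\theta^2=O(1/V)$ in probability, the two graph laws have total variation distance $o(1)$. The estimator therefore applies.

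Define a learner that predicts $Q$ for the first $c''V/2$ keys. After that it predicts

$$\hat P(u,v)\propto1+\eta\,\hat\theta_u\hat\theta_v,\qquad \eta=\lambda s_0^2/2.$$

Let $\hat s=\langle\hat\theta,\theta\rangle/V$, and let $\hat m$ be the mean of the entries of $\hat\theta$. Then

$$\mathbb E_{P_\theta}[\hat\theta_u\hat\theta_v]=\frac{\hat m^2+\lambda\hat s^2}{1+\lambda\bar\theta^2}\ge\hat m^2+\lambda\hat s^2-2\bar\theta^2.$$

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and the normalizer of $\hat P$ contributes $\ln(1+\eta\hat m^2)\le\eta\hat m^2$. Hence

$$\mathbb E_{P_\theta}\ln(\hat P/Q)\ge\eta\lambda\hat s^2-\eta^2-2\eta\bar\theta^2.$$

The expectation of the right side is at least $\eta^2-o(1)$. The learner gains this amount on each of the remaining $(c-c'')V/2$ keys. Therefore

$$D(\mu\|Q^n)\ge\mathbb E\ln\frac{q(S)}{Q^n(S)}=\Omega(n).\qquad∎$$
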